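\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title[The mixing advantage for order statistics]{The mixing advantage
is less than 2 for all order statistics of independent lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent and non-negative, and let $M_i$ be
the expected $k$th largest of $n$ independent copies of $X_i$. We show
that the expected $k$th largest of $X_1,\ldots,X_n$ is at most
$\frac1n\sum_iM_i+\frac{n-1}n\max_iM_i$. Hamza, Jagers, Sudbury and
Tokarev proved this for $k=1$. For all $n$ and $k$ we determine, up to
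absolute constant factors, how close to 2 the ratio of this expectation
to $\max_iM_i$ can come. For $k=1$ the bound needs no independence, and
in that form it extends sharply to the average of the $k$ largest
variables. For general monotone systems of $n$ independent components,
the largest ratio is $n^{1/2+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider an array of three disks that keeps its data as long as two of
them work. Disks of one brand last exactly 27 months. Those of a second
brand last 32 months with probability $3/4$, and otherwise fail at
once. An array built from either brand alone has a mean life of 27
months. With one disk of the first brand and two of the second, the
mean life is $28\frac18$ months. How large can such a gain be, and how
does it depend on the design of the system?

We use the vocabulary of Hamza, Jagers, Sudbury and Tokarev
\cite{HJST}. An $n$-assembly is a family of $n$ independent lifetimes,
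and it is similar if they share one distribution. Its performance is
the expected value of a given statistic, such as the lifetime of a
system. Let $M_i$ be the performance of the similar $n$-assembly with
the distribution of $X_i$, and let $\bar M$ and $M_{(n)}$ be the mean
and the maximum of the $M_i$. The mixing factor of $X_1,\ldots,X_n$ is
its performance divided by $M_{(n)}$. The main theorem of \cite{HJST}
concerns parallel systems, whose lifetime is the maximum, and states
that
\begin{equation}
\bar M\leq\E[\max_iX_i]\leq\bar M+\frac{n-1}nM_{(n)}.\label{old}
\end{equation}

We prove that the upper bound holds for every $k$-out-of-$n$ system,
that is, for every order statistic, and we find the exact order of the
amount by which its constant can be lowered. For parallel systems we
show that independence is not needed. Finally, we show that no constant
bounds the mixing factor of all monotone systems, and we find its
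largest value up to a logarithmic factor.

The closest work after \cite{HJST} is that of Hamza and Sudbury
\cite{HS}, who found a sharp upper bound for the maximum of variables
confined to a bounded interval, with a similar result for the minimum.
Tokarev and Borovkov \cite{TB} showed that the performance of a
parallel system is concave in the numbers of components of each type.
In work on team selection begun by Kleinberg and Raghu \cite{KR}, the
$M_i$ reappear as replication test scores. There Sekar, Vojnovic and
Yun \cite{SVY} (see also \cite{LVY}) obtained constant-factor
comparisons, for independent variables, over a class of submodular
statistics. This class contains the sum of the $k$ largest variables,
but no single order statistic other than the maximum. Classical
comparisons for $k$-out-of-$n$ systems \cite{Hoe,Sen,PP,BoP} replace
the components by identical ones with an averaged distribution, whose
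performance is not determined by $M_1,\ldots,M_n$. Those of Hoeffding
\cite{Hoe} and of Pledger and Proschan \cite{PP} are ingredients of our
proofs.

\subsection*{Notations and Assumptions}
Throughout, $n\geq2$, $1\leq k\leq n$ and $r=n-k+1$. The coordinates of
$X=(X_1,\ldots,X_n)$ are non-negative and, unless we say otherwise,
independent. We put $p_i(t)=\Prob[X_i>t]$. For the statistic $T$ under
discussion,
$$M_i=\E[T(X_i^1,\ldots,X_i^n)],$$
where $X_i^1,\ldots,X_i^n$ are always independent copies of $X_i$. The
$M_i$ are assumed finite and not all zero. A bar denotes an average
over $i$, and $\Theta(T)$ is the supremum of $\E[T(X)]/M_{(n)}$ over
all $n$-assemblies. We write $T_k(x)$ for the $k$th largest coordinate
of $x$, and $A_k=(T_1+\cdots+T_k)/k$.

A monotone system is given by a non-empty family $\mathcal W$ of
non-empty subsets of $\{1,\ldots,n\}$ that is closed under taking
supersets. It works when its set of working components lies in
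$\mathcal W$, so its lifetime is
$T(x)=\max_{W\in\mathcal W}\min_{i\in W}x_i$. We write
$h(p_1,\ldots,p_n)$ for the probability that it works when its
components work independently with probabilities $p_i$, and
$H(p)=h(p,\ldots,p)$. Thus
$$\Prob[T(X)>t]=h(p_1(t),\ldots,p_n(t)),\qquad
M_i=\int_0^\infty H(p_i(t))\,dt.$$
The $k$-out-of-$n$ system has lifetime $T_k$ and
$H(p)=\Prob[\Bin(n,p)\geq k]$.

The letters $c$ and $C$ stand for positive absolute constants, and
$u\asymp v$ means $cv\leq u\leq Cv$.

\section{Bounds on the Mixing Factor}
\subsection{The Main Results}

For the statistic $T_k$, let $\gamma_{n,k}$ be the largest number
$\gamma$ such that
$$\E[T_k(X)]\leq\bar M+(1-\gamma)M_{(n)}$$
for all $n$-assemblies. By \cite{HJST}, $\gamma_{n,1}=1/n$. Our main
theorem covers every rank.

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent non-negative random variables and
$M_i=\E[T_k(X_i^1,\ldots,X_i^n)]$. Then
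\begin{equation}
\E[T_k(X)]\leq\bar M+\frac{n-1}nM_{(n)}.\label{new}
\end{equation}
Moreover, with $\delta=\sqrt{k/(nr)}$ and $\ell=\min(k,1+\log r)$, we
have, uniformly in $n$ and $k$,
\begin{equation}
\gamma_{n,k}\asymp\delta\ell^{1/2}\qquad\mbox{and}\qquad
2-\Theta(T_k)\asymp\delta\ell^{3/2}.\label{rates}
\end{equation}
\end{theorem}

Since $1/r\leq\delta\leq r^{-1/2}$, the following is immediate.

\begin{corollary}
The mixing factor of a $k$-out-of-$n$ system with independent
components is at most $2-1/n$, and $\Theta(T_k)\to2$ if and only if
$n-k\to\infty$. The gap $2-\Theta(T_k)$ is of order $k^2/n$ for
$k\leq\log n$, and of order $n^{-1/2}(\log n)^{3/2}$ for the median.
\end{corollary}

The case $k=1$ of the next theorem removes the independence assumption
from the upper bound in (\ref{old}).

\begin{theorem}\label{dep}
Let $X_1,\ldots,X_n$ be non-negative random variables with an arbitrary
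joint distribution, and let $M_i=\E[A_k(X_i^1,\ldots,X_i^n)]$. Then
\begin{equation}
\E[A_k(X)]\leq\bar M+\frac{n-k}nA_k(M_1,\ldots,M_n).\label{avg}
\end{equation}
If the $X_i$ are independent, then also $\E[A_k(X)]\geq\bar M$. For any
given $M_1,\ldots,M_n$, the bound (\ref{avg}) is approached by
independent variables. In particular, $\Theta(A_k)=2-k/n$.
\end{theorem}

Systems with a less regular structure can gain much more from mixing.

\begin{theorem}\label{sys}
Let $\Theta_n$ be the maximum of $\Theta(T)$ over the lifetimes $T$ of
all monotone systems of $n$ independent components. Then
$$c\sqrt{n/\log n}\leq\Theta_n\leq C\sqrt{n\log n}.$$
\end{theorem}

We do not determine the logarithmic factor in Theorem \ref{sys}.

\begin{remark}
Let $k\geq2$. Then (\ref{new}) fails without independence: if
$X_1=\cdots=X_n$ equals $1/H(p)$ with probability $p$ and $0$
otherwise, then $M_i=1$, while $\E[T_k(X)]=p/H(p)\to\infty$ as
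$p\to0$. Nor does the lower bound in (\ref{old}) extend to $T_k$, as
$X=(1,0,\ldots,0)$ shows.
\end{remark}

\subsection{Two Simple Examples}
Both examples adapt the extremal assembly of \cite{HJST}, in which one
constant is combined with variables that are rarely non-zero. Put
$$\psi(p)=\frac1k\E[\min(\Bin(n,p),k)].$$
Since $kA_k(x)=\int_0^\infty\min(\#\{i:x_i>t\},k)\,dt$, the statistic
$A_k$ has $M_i=\int_0^\infty\psi(p_i(t))\,dt$.

\begin{enumerate}
\item Consider $A_k$, and fix $M_1\geq\cdots\geq M_n$. Let $X_i=M_i$
for $i\leq k$. For $i>k$, let $X_i=M_i/\psi(p)$ with probability $p$,
and $X_i=0$ otherwise. The similar assemblies then have the prescribed
performances. Keeping only the outcomes in which at most one of
$X_{k+1},\ldots,X_n$ takes its upper value, we get
$$\E[A_k(X)]\geq(1-p)^{n-k}\Big(\frac1k\sum_{i\leq k}M_i
+\frac p{k\psi(p)}\sum_{i>k}M_i\Big).$$
As $p\to0$ we have $k\psi(p)\sim np$, so the right side tends to the
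bound in (\ref{avg}).

\item Consider $T_k$, and let $X_1=\cdots=X_k=1$. If the other
variables vanish, then $\E[T_k(X)]=M_{(n)}=1$ and $\bar M=k/n$. If
instead each of them equals $1/H(p)$ with probability $p$ and $0$
otherwise, then all $M_i=1$ and, as $p\to0$,
$$\E[T_k(X)]=1+\Big(\frac1{H(p)}-1\Big)\Prob[\Bin(n-k,p)\geq k]
\longrightarrow1+\binom{n-k}k\Big/\binom nk.$$
The last ratio is the probability that a random $k$-set misses a given
one, which is at least $1-k^2/n$. Hence
\begin{equation}
\gamma_{n,k}\leq k/n,\qquad2-\Theta(T_k)\leq k^2/n.\label{toy}
\end{equation}
\end{enumerate}

\subsection{The Proofs}
We use the following known facts.
\begin{itemize}
\item[(F1)] (Hoeffding \cite{Hoe}.) Let $S$ count the successes in $n$
independent trials with average success probability $\bar p$, and let
$B$ be $\Bin(n,\bar p)$. Then $\E[f(S)]\leq\E[f(B)]$ for convex $f$,
and $\Prob[S\geq k]\leq\Prob[B\geq k]$ if $n\bar p\leq k-1$.
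\item[(F2)] (Jogdeo and Samuels \cite{JS}.) If the mean of a binomial
variable is an integer, then it is a median.
\item[(F3)] (The inequalities of Bernstein and Hoeffding.) Let $B$ be
$\Bin(N,p)$ with variance at most $v$, and let $x>0$. Each of
$\Prob[\pm(B-Np)\geq x]$ is at most $e^{-x^2/(2v+2x/3)}$, and at most
$e^{-2x^2/N}$.
\item[(F4)] (\cite[Chapter 4]{BaP}.) Every monotone system satisfies
$H(p^\alpha)\geq H(p)^\alpha$ for $0<\alpha\leq1$.
\end{itemize}
We also need some comparisons between $h$ and $H$ at a fixed time.
These are proved in Section \ref{comp}, which does not rely on the
proofs below. The following lemma lets us integrate them over time.

\begin{lemma}\label{budget}
Let $g:[0,\infty)\to[0,1]$ be non-increasing, with finite integral $M$.
\begin{itemize}
\item[(i)] If $0\leq\beta<1$, then
$\int_{\beta M}^\infty g/(1-\beta g)\leq M$.
\item[(ii)] If $M\leq1$, then
$\int_1^\infty-\log(1-g)\leq M-\frac12\int_0^1g$.
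\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $u=g(\beta M)$. Then $\int_{\beta M}^\infty g\leq M(1-\beta u)$,
and $1-\beta g\geq1-\beta u$ on $[\beta M,\infty)$.

(ii) Let $b=\int_0^1g$. If $b$ is 0 or 1, then $g$ vanishes on
$(1,\infty)$ and the claim is clear. Otherwise put
$\phi=-b^{-1}\log(1-b)\geq1$. On $[1,\infty)$ we have $g\leq b$, so
$-\log(1-g)\leq\phi g$ by convexity. The integral is therefore at most
$$(M-b)\phi\leq M-1+(1-b)\phi
=M-\sum_{j\geq1}\frac{b^j}{j(j+1)}\leq M-\frac b2.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{dep}]
Let $b_j=\Prob[\Bin(n,p)=j]$ and $\beta=1-k/n$. Since
$n(k-j)\leq k(n-j)$ and $(n-j)pb_j=(1-p)(j+1)b_{j+1}$,
$$np(1-\psi(p))=\sum_{j<k}\frac{n(k-j)}kpb_j
\leq(1-p)\sum_{j<k}(j+1)b_{j+1}\leq k(1-p)\psi(p).$$
This rearranges to
$$p\leq\frac kn\cdot\frac{\psi(p)}{1-\beta\psi(p)}.$$
Lemma \ref{budget}(i), with $g(t)=\psi(p_i(t))$, now gives
$$\E[(X_i-\beta M_i)^+]=\int_{\beta M_i}^\infty p_i(t)\,dt
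\leq\frac knM_i.$$
To obtain (\ref{avg}), take expectations in
$$A_k(X)\leq\beta A_k(M_1,\ldots,M_n)+\frac1k\sum_i(X_i-\beta M_i)^+.$$
(Truncation of this kind is a standard device for dependent maxima;
see Lai and Robbins \cite{LR}.)

The function $\psi$ is concave, because
$\psi'(p)=\frac nk\Prob[\Bin(n-1,p)\leq k-1]$. For independent
variables, (F1) therefore gives
$\E[A_k(X)]\geq\int_0^\infty\psi(\bar p(t))\,dt\geq\bar M$. Sharpness
was shown in the first example.
\end{proof}

\begin{proof}[Proof of inequality (\ref{new})]
Let $Y_1,\ldots,Y_n$ be independent and non-negative, with
$\Prob[Y_i\leq t]=(1-H(p_i(t)))^{1/n}$ for $t\geq0$. The expected
maximum of $n$ independent copies of $Y_i$ is $M_i$. By Proposition
\ref{geo}, $\Prob[T_k(X)>t]\leq\Prob[\max_iY_i>t]$ for all $t\geq0$.
Now apply (\ref{old}), or Theorem \ref{dep} with $k=1$, to the $Y_i$.
\end{proof}

We turn to (\ref{rates}), whose two directions are the next two
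propositions. Put $\sigma=\sqrt{kr/n}$ and $L=1+\log r$, so that
$\delta=\sigma/r$. From $k+r=n+1$ we get $kr\geq n$ and
\begin{equation}
\frac\ell2\leq\frac{\min(k,r)}2\leq\sigma^2\leq\min(k,r),\qquad
\frac1r\leq\delta\leq\frac1{\sqrt r},\qquad
\frac{\sqrt k}n\leq\delta\leq\frac kn.\label{sizes}
\end{equation}
In particular $\delta\ell^{3/2}\leq C$. By (F3), a binomial variable
$B$ with variance at most $2\sigma^2$ satisfies
\begin{equation}
\Prob[\pm(B-\E[B])\geq x]\leq e^{-x^2/(5\sigma^2)},\qquad
0<x\leq\sigma^2.\label{bern}
\end{equation}

\begin{proposition}\label{upper}
We have $\gamma_{n,k}\leq C\delta\ell^{1/2}$ and
$2-\Theta(T_k)\leq C\delta\ell^{3/2}$.
\end{proposition}
\begin{proof}
Similar assemblies show that both quantities are at most 1. This
suffices if $r\leq72L$, since then $r\leq C$. If $k\leq72L$, then
$\ell\geq k/72$, and the claim follows from (\ref{toy}) and
$\delta\geq\sqrt k/n$.

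Now let $\min(k,r)>72L$, so that $\ell=L$ and $\sigma^2\geq36L$. Put
$$x=3\sigma\sqrt L,\qquad p=\frac{k-x}n,\qquad u=H(p),\qquad
j=\Big\lceil\frac{2nx}r\Big\rceil.$$
Then $1\leq x\leq\sigma^2/2$. It follows that $0<p<1$,
$r/n\leq1-p\leq2r/n$, $np(1-p)\leq2\sigma^2$, $j\leq n$ and
$j/n\leq7\delta\sqrt\ell$. By (\ref{bern}), $u\leq e^{-L}\leq1/r$. On
the other hand, suppose that $j$ components work surely and the others
work with probability $p$. The mean number working is
$np+j(1-p)\geq k+x$, so by (\ref{bern}) the system works with
probability at least $1-1/r$.

First let $j$ of the variables equal 1, and let each of the others
equal 1 with probability $p$ and 0 otherwise. Then $M_{(n)}=1$,
$\bar M\leq j/n+1/r$ and $\E[T_k(X)]\geq1-1/r$. Hence
$\gamma_{n,k}\leq j/n+2/r\leq9\delta\sqrt\ell$.

Next define $p'$ by $H(p')=u/r$. Let $j$ of the variables equal $1/u$
with probability $p'$ and $1-1/r$ otherwise. Let the others equal $1/u$
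with probability $p$ and 0 otherwise. Then $M_i\leq1$ for all $i$. For
$t<1-1/r$ we have $\Prob[T_k(X)>t]\geq1-1/r$. For $1\leq t<1/u$, the
lower bound of Proposition \ref{geo} gives
$\Prob[T_k(X)>t]\geq ur^{-j/n}$. Therefore
$$\Theta(T_k)\geq\Big(1-\frac1r\Big)^2+(1-u)r^{-j/n}
\geq2-\frac3r-\frac jn\log r\geq2-10\delta\ell^{3/2}.$$
\end{proof}

For the converse we show that a nearly extremal assembly resembles the
last one. A certain fraction of its components must use up almost all
of $M_i$ before time 1, and these components weaken the system at later
times.

\begin{proposition}\label{lower}
We have $\gamma_{n,k}\geq c\delta\ell^{1/2}$ and
$2-\Theta(T_k)\geq c\delta\ell^{3/2}$.
\end{proposition}
\begin{proof}
Take any $n$-assembly, scaled so that $M_{(n)}=1$, and put
$$\Delta=1+\bar M-\E[T_k(X)],\qquad\Delta'=2-\E[T_k(X)].$$
By (\ref{new}), $\Delta'\geq\Delta\geq1/n$. We must prove that
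$\Delta\geq c\delta\ell^{1/2}$ and $\Delta'\geq c\delta\ell^{3/2}$. As
$\delta\ell^{3/2}\leq C$, we may assume $\Delta\leq1/6$.

\smallskip\noindent\emph{Step 1: the state just before time 1.}
Write
$$g_i(t)=H(p_i(t)),\qquad R(t)=\Prob[T_k(X)>t],\qquad
\lambda=-\frac1n\sum_i\log(1-g_i).$$
Then $g_i(t)\leq1/t$ and $\bar g\leq\lambda$. By Proposition \ref{geo},
$R\leq1-e^{-\lambda}\leq\lambda$. Averaging Lemma \ref{budget}(ii) over
$i$ gives
\begin{equation}
\Delta\geq\int_0^1(1-R)+\frac12\int_0^1\bar g
+\int_1^\infty(\lambda-R),\label{deficit}
\end{equation}
and all three integrands are non-negative. Let $t_0=1-3\Delta\geq1/2$
and $\tau=(k-1)/n$. Since $R$ and $\bar g$ are non-increasing,
(\ref{deficit}) yields $R(t_0)\geq2/3$ and $\bar g(t_0)\leq4\Delta$. If
$\bar p(t_0)\leq\tau$, then (F1) and (F2) would give
$R(t_0)\leq H(\tau)\leq1/2$. Thus
\begin{equation}
\bar p(t_0)>\tau=1-\frac rn,\qquad\bar g(t_0)\leq4\Delta.\label{early}
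\end{equation}

\smallskip\noindent\emph{Step 2: bounded $\ell$.}
Fix an absolute constant $\ell_0$, large enough for Steps 3 and 4, and
suppose $\ell<\ell_0$. If $k<\ell_0$, then
$\delta\ell^{3/2}\leq C/n\leq C\Delta$. Otherwise $r<e^{\ell_0}$, and
it is enough to bound $\Delta$ below by a positive function of $r$. If
$n<4r$, then $\Delta>1/(4r)$. If $n\geq4r$, then by (\ref{early}) at
least half of the indices satisfy $1-p_i(t_0)\leq2r/n\leq1/2$. For
these, $g_i(t_0)\geq p_i(t_0)^n\geq e^{-4r}$, so
$\Delta\geq e^{-4r}/8$.

\smallskip\noindent\emph{Step 3: the bound on $\Delta$.}
From now on $\ell\geq\ell_0$. Put $z=\sqrt{\ell/200}$. Then $z$ is
large, and $z\leq\sigma/10$ by (\ref{sizes}). So Lemma \ref{beta}
applies, with $\tau_\pm=\tau\pm\sigma z/n$ and $a=2/z^2\leq1/20$. Since
$$\delta\ell^{3/2}\leq L^{3/2}e^{(1-L)/2}\leq e^{-L/4}\leq e^{-50z^2},$$
we may assume $\Delta\leq e^{-50z^2}$.

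Let $J=\{i:p_i(t_0)>\tau_+\}$ and $\varepsilon=|J|/n$. By (\ref{early})
and Lemma \ref{beta}(ii), the proportion of indices with
$p_i(t_0)>\tau_-$ is at most $4\Delta e^{17z^2}\leq1/4$. Hence
$$\tau<\bar p(t_0)\leq\tau_-+\frac{\tau_+-\tau_-}4+\varepsilon(1-\tau)
=\tau-\frac{\sigma z}{2n}+\frac{\varepsilon r}n,$$
so $\varepsilon>\delta z/2$. For $i\in J$, Lemma \ref{beta}(i) gives
$g_i(t_0)\geq1-e^{-z^2/5}\geq1/2$. Therefore
$4\Delta\geq\varepsilon/2\geq\delta z/4$, which is the required bound
on $\Delta$.

\smallskip\noindent\emph{Step 4: the bound on $\Delta'$.}
We may assume $\Delta'\leq1/8$. Put $t_1=e^{17z^2}$ and
$m_i=\int_{t_1}^\infty g_i$. For $t\geq5/4$ all $g_i(t)\leq4/5$, so
$R(t)\leq\lambda(t)\leq5\bar g(t)\leq20\Delta$. Thus
$\int_0^{t_1}R\leq5/4+20\Delta t_1\leq11/8$, and consequently
$\int_{t_1}^\infty R\geq1/2$.

For $t\geq t_1$ we have $g_i(t)\leq1/t_1\leq H(\tau_-)$, so
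$p_i(t)\leq\tau_-$ for every $i$. By (F1) and Lemma \ref{beta}(iii),
$$R(t)\leq H(\bar p(t))\leq\Big(\frac1n\sum_ig_i(t)^a\Big)^{1/a}.$$
Minkowski's inequality in $L^{1/a}$ now gives
\begin{equation}
\frac12\leq\int_{t_1}^\infty R
\leq\Big(\frac1n\sum_im_i^a\Big)^{1/a}\leq\bar m.\label{mink}
\end{equation}
Let $y_i=m_i/\bar m$. For $i\in J$ we have
$m_i\leq1-t_0g_i(t_0)\leq3\Delta+e^{-z^2/5}$. As $z$ is large, this
gives $y_i\leq e^{-z^2/6}$ and $y_i^a\leq e^{-1/3}<3/4$. The inequality
$y_i^a\leq1-a+ay_i$ holds for all $i$ by concavity, and for $i\in J$ it
therefore holds with a margin of at least $1/5$. Averaging, we get
$\frac1n\sum_iy_i^a\leq1-\varepsilon/5$. Hence (\ref{mink}) yields
$$\int_{t_1}^\infty R\leq\bar me^{-\varepsilon/(5a)}
\leq\bar me^{-\delta z^3/20}.$$
Finally, by (\ref{deficit}) and since $\delta z^3\leq C$,
$$\Delta'\geq\Delta\geq\int_{t_1}^\infty(\bar g-R)
\geq\frac12\big(1-e^{-\delta z^3/20}\big)\geq c\delta\ell^{3/2}.$$
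\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{sys}]
For the upper bound, take any monotone system and scale so that
$M_{(n)}=1$. Then $\Prob[T(X)>t]\leq\max_iH(p_i(t))\leq\min(1,1/t)$.
Fix an integer $1\leq s\leq n$. We use this estimate for $t<(2n)^s$,
and Proposition \ref{weights} for $t\geq(2n)^s$, to get
$$\E[T(X)]\leq1+s\log(2n)+2(s+n/s).$$
It remains to choose $s=\lceil\sqrt{n/\log(2n)}\,\rceil$.

For the lower bound, we build a system that relies on a different group
of components on each of $m$ time scales. Put $N=128m^2$,
$s=\lceil4m\log m\rceil$ and
$$a_j=\frac12-\frac{j-1}{4m},\qquad b_j=a_j-\frac1{8m},\qquad
j=1,\ldots,m.$$
The $a_j$ and $b_j$ lie in $[1/4,1/2]$, and $Nb_j$ is an integer. Take
disjoint groups of components $G,S_1,\ldots,S_m$ with $|G|=N$ and
$|S_j|=s+j$. The system works if, for some $j$, all components of $S_j$
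and at least $Nb_j$ components of $G$ work.

Let $p\in[b_j,a_j]$. For $v<j$ we have $b_v-p\geq(j-v)/(8m)$, so
$\Prob[\Bin(N,p)\geq Nb_v]\leq e^{-4(j-v)}$ by (F3). A union bound
gives
\begin{equation}
H(p)\leq p^{s+j}\Big(\sum_{v\geq j}2^{-(v-j)}
+\sum_{v<j}(4e^{-4})^{j-v}\Big)\leq3p^{s+j}.\label{plateau}
\end{equation}

Put $t_0=0$ and $t_j=a_j^{-(s+j)}$, so that $t_j\geq2t_{j-1}$. Give each
component of $S_j$ the lifetime $t_j$ with probability $a_j$, and 0
otherwise. By (\ref{plateau}), it has $M_i=t_jH(a_j)\leq3$. Give each
component of $G$ the survival function that equals $b_j$ on
$[t_{j-1},t_j)$ and 0 on $[t_m,\infty)$. Since
$b_j/a_j\leq1-1/(4m)$, it has
$$M_i\leq\sum_jt_jH(b_j)\leq3\sum_j(b_j/a_j)^{s+j}
\leq3me^{-s/(4m)}\leq3.$$
For $t\in[t_{j-1},t_j)$, (F2) shows that the mixed system works with
probability at least $a_j^{s+j}/2=1/(2t_j)$. Hence $\E[T(X)]\geq m/4$,
and the mixing factor is at least $m/12$.

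The system has at most $Cm^2\log(2m)$ components. For large $n$ we can
therefore take $m\asymp\sqrt{n/\log n}$, and bring the number of
components up to $n$ by adding irrelevant ones of lifetime 0. For
bounded $n$ it is enough that $\Theta_n\geq1$.
\end{proof}

\section{Comparison Results}\label{comp}

This section supplies the fixed-time estimates used above. The first
says that, when the reliabilities of the similar assemblies are given,
every $k$-out-of-$n$ system lies between the series system and the
parallel system. It follows from two known facts: the geometric mean
comparison of Pledger and Proschan \cite{PP}, and the monotonicity of
$pH'(p)/H(p)$, due to Esary and Proschan \cite{EP}. We include short
proofs of both.

\begin{proposition}\label{geo}
For the $k$-out-of-$n$ system and all $p_1,\ldots,p_n\in[0,1]$,
$$\prod_iH(p_i)^{1/n}\leq h(p_1,\ldots,p_n)
\leq1-\prod_i(1-H(p_i))^{1/n}.$$
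\end{proposition}
\begin{proof}
The system fails exactly when at least $r$ components fail. So the
second inequality is the first one with $r$ and $1-p_i$ in place of $k$
and $p_i$.

For the first, we may assume that all $p_i>0$. Let $\tilde p$ be their
geometric mean. As a function of two coordinates, $h$ has the form
$\alpha_0+\alpha_1(p_i+p_j)+\alpha_2p_ip_j$, where $\alpha_1\geq0$ is
the probability that exactly $k-1$ other components work. If
$p_i<\tilde p<p_j$, replace this pair by $\tilde p$ and
$p_ip_j/\tilde p$. The product is unchanged and the sum decreases, so
$h$ does not increase. After at most $n-1$ such steps we find
$h(p_1,\ldots,p_n)\geq H(\tilde p)$.

Next, $H'(p)=k\binom nkp^{k-1}(1-p)^{r-1}$, so
$$\frac{H(p)}{pH'(p)}
=\int_0^1v^{k-1}\Big(\frac{1-pv}{1-p}\Big)^{r-1}dv$$
is non-decreasing on $(0,1)$. Thus $\log H(e^x)$ is concave for
$x\leq0$, and $H(\tilde p)\geq\prod_iH(p_i)^{1/n}$.
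\end{proof}

The next lemma describes $H$ on either side of its threshold. Its first
two parts are standard binomial tail estimates.

\begin{lemma}\label{beta}
Consider the $k$-out-of-$n$ system, and let $\sigma=\sqrt{kr/n}$.
Suppose that $2\leq z\leq\sigma/4$, and put
$\tau_\pm=(k-1\pm\sigma z)/n$ and $a=2/z^2$. Then
\begin{itemize}
\item[(i)] $1-H(\tau_+)\leq e^{-z^2/5}$;
\item[(ii)] $H(\tau_-)\geq e^{-17z^2}$;
\item[(iii)] $H^a$ is convex on $[0,\tau_-]$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\min(k,r)\geq\sigma^2\geq64$ and $\sigma z\leq\min(k,r)/4$, so
$0<\tau_-<\tau_+<1$.

(i) The variable $\Bin(n,\tau_+)$ has mean $k-1+\sigma z$ and variance
at most $2\sigma^2$. Apply (F3) with $x=\sigma z$.

(ii) The function $H'$ is the Beta$(k,r)$ density. Its mode is
$p^*=(k-1)/(n-1)\in[\tau_-,k/n]$, and its variance is at most
$\sigma^2/n^2$. By Chebyshev's inequality some interval of length
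$4\sigma/n$ has mass at least $3/4$, so $H'(p^*)\geq3n/(16\sigma)$. Let
$\varphi=(\log H')'$. Then
$$\varphi(p)=\frac{k-1-(n-1)p}{p(1-p)},\qquad
-\varphi'(p)=\frac{k-1}{p^2}+\frac{r-1}{(1-p)^2}.$$
The interval $I=[\tau_--\sigma/n,p^*]$ has length at most
$2\sigma z/n$. On $I$ we have $p\geq k/(2n)$ and $1-p\geq r/(2n)$, so
$-\varphi'\leq4n^2(1/k+1/r)\leq8n^2/\sigma^2$. As $\varphi(p^*)=0$,
Taylor's formula gives $H'\geq H'(p^*)e^{-16z^2}$ on $I$. Integrating
over $[\tau_--\sigma/n,\tau_-]$, we get
$H(\tau_-)\geq\frac3{16}e^{-16z^2}\geq e^{-17z^2}$.

(iii) Let $0<p\leq\tau_-$ and $y=k-1-(n-1)p$, so that $y\geq\sigma z$.
The identity
$$(n-1)\big[(k-1)(1-p)^2+(r-1)p^2\big]=y^2+(k-1)(r-1)$$
shows that
$$-\frac{\varphi'}{\varphi^2}
=\frac1{n-1}+\frac{(k-1)(r-1)}{(n-1)y^2}
\leq\frac1{n-1}+\frac1{z^2}\leq a.$$
Hence $(H'/\varphi)'=H'(1-\varphi'/\varphi^2)\leq(1+a)H'$. Since
$H'/\varphi$ tends to 0 at the origin, $H'/\varphi\leq(1+a)H$. It
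follows that $HH''=HH'\varphi\geq(H')^2/(1+a)\geq(1-a)(H')^2$, which
means that $(H^a)''\geq0$.
\end{proof}

The last comparison holds for every monotone system, provided that all
the similar assemblies are unlikely to be working.

\begin{proposition}\label{weights}
For any monotone system and any integer $1\leq s\leq n$, there are
weights $w_i\geq0$ with $\sum_iw_i\leq s+n/s$ such that
$$h(p_1,\ldots,p_n)\leq2\sum_iw_iH(p_i)\qquad
\mbox{whenever }\max_iH(p_i)\leq(2n)^{-s}.$$
\end{proposition}
\begin{proof}
Let $N_j$ be the number of sets of size $j$ in $\mathcal W$, and let
$N_{ij}$ be the number of these that contain $i$. Put
$w_{ij}=N_{ij}/(jN_j)$, or $w_{ij}=0$ if $N_j=0$. Then $w_{ij}\leq1/j$
and $\sum_iw_{ij}\leq1$. Define
$$w_i=\frac1s+\sum_{j<s}w_{ij}.$$
These weights have sum at most $s+n/s$, and $w_{ij}\leq w_i$ for all
$j$. By continuity and relabelling, we may assume
$1>p_1\geq\cdots\geq p_n>0$.

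Suppose first that $p_1\leq1/(2n)$. A union bound and the inequality
between the geometric and arithmetic means give
$$h(p_1,\ldots,p_n)\leq\sum_{W\in\mathcal W}\prod_{i\in W}p_i
\leq\sum_{W\in\mathcal W}\sum_{i\in W}\frac{p_i^{|W|}}{|W|}
=\sum_i\sum_jw_{ij}N_jp_i^j.$$
The claim follows, since
$\sum_jN_jp_i^j\leq(1-p_i)^{-n}H(p_i)\leq2H(p_i)$.

Suppose now that $p_1>1/(2n)$, so that $H(p_1)\leq p_1^s$. By (F4), the
function $\kappa(p)=\log H(p)/\log p$ is non-increasing on $(0,1)$.
Hence $\kappa(p_i)\geq s$ for all $i$, and for $i\leq s$,
$$H(p_s)\leq p_s^{\kappa(p_i)}=H(p_i)(p_s/p_i)^{\kappa(p_i)}
\leq H(p_i)(p_s/p_i)^s.$$
The function $h$ is non-decreasing, non-negative and affine in each
coordinate. So multiplying one coordinate by a factor of at least 1
multiplies $h$ by at most that factor. Therefore
\begin{align*}
h(p_1,\ldots,p_n)&\leq h(p_1,\ldots,p_s,p_s,\ldots,p_s)
\leq H(p_s)\prod_{i\leq s}\frac{p_i}{p_s}\\
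&\leq\prod_{i\leq s}H(p_i)^{1/s}\leq\frac1s\sum_{i\leq s}H(p_i).
\end{align*}
As $w_i\geq1/s$, this completes the proof.
\end{proof}

\end{document}
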